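\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Probe Exponent for Local Computation\\ of Approximate Maximum Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local computation algorithm reports the partner of any queried vertex in one large matching, while probing only a small part of the graph. For $(1-\epsilon)$-approximate matchings in graphs of maximum degree $\Delta$, known algorithms have exponent $\cO(1/\epsilon^2)$ in $\Delta$, whereas the known lower bound has exponent $\Omega(1/\epsilon)$. We close this gap. Our algorithm, MatchMLS, makes $\Delta^{\cO(1/\epsilon)}$ probes per query on bipartite graphs and $2^{\poly(1/\epsilon)}\Delta^{\cO(1/\epsilon)}$ probes on arbitrary graphs.
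\end{abstract}

\section{Introduction}

A local computation algorithm (LCA) for matching has access to the adjacency lists of an $n$-vertex graph and to a random tape \citep{rubinfeld2011}. Given a vertex, it probes a few list entries and returns the partner of that vertex, if there is one. All answers must agree with a single matching, determined by the graph and the tape. The cost is the number of probes per query. Querying random vertices turns an LCA into a sublinear estimator of the maximum matching size $\nu$.

For maximum degree $\Delta$ and accuracy $\epsilon$, the method of \citet{yoshida2009} uses $(\Delta/\epsilon)^{\cO(1/\epsilon^2)}$ probes. \citet{behnezhad2023} proved that $\Delta^{\Omega(1/\epsilon)}$ probes are necessary. As far as we know, the gap between these exponents has remained open, even for bipartite graphs:
\begin{center}
\emph{Can a $(1-\epsilon)$-approximate matching be computed locally with probe exponent $\cO(1/\epsilon)$?}
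\end{center}

We show that it can. We take the goal of saving rounds from FedMLS \citep{palenzuela2025}, which reduces the communication rounds of non-smooth federated learning from $\cO(\epsilon^{-2})$ to $\cO(\epsilon^{-1})$. It smooths the client losses by Moreau envelopes, extrapolates between rounds, and places many cheap, warm-started steps between two expensive ones. In our setting the vertices are the clients. An LCA that simulates their communication pays a \emph{factor} for every round, so a saving in rounds becomes a saving in the exponent.

MatchMLS computes a matching of expected size at least $(1-\epsilon)\nu$. On bipartite graphs it makes $\Delta^{\cO(1/\epsilon)}$ probes per query, for all $\Delta\ge2$ (Theorem~\ref{thm:bip}). On arbitrary graphs there is an additional factor that depends only on $\epsilon$ (Theorem~\ref{thm:gen}). Both bounds hold in the worst case and are independent of $n$. The optimal exponent is therefore $\Theta(1/\epsilon)$, both for LCAs and for size estimation.

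Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} develops the algorithm for bipartite graphs, and Section~\ref{sec:general} treats general graphs. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Works}\label{sec:related}

\noindent\textbf{Local algorithms for matching.~}
\citet{parnas2007} observed that $K$ rounds of a distributed algorithm can be simulated with $\Delta^{\cO(K)}$ probes. \citet{nguyen2008} estimated $\nu$ to within $\epsilon n$ by eliminating short augmenting paths locally. \citet{yoshida2009} made the cost polynomial in $\Delta$ for fixed $\epsilon$, and \citet{levi2017} turned this into an LCA with a high-probability guarantee. These methods use about $1/\epsilon$ phases, each costing a factor $\Delta^{\cO(1/\epsilon)}$. \citet{behnezhad2023} showed that, for small fixed $\epsilon$ and degrees growing with $n$, both an LCA with additive error $\epsilon n$ and an estimator with that error need $\Delta^{\Omega(1/\epsilon)}$ probes. Table~\ref{tab:compare} collects these bounds.

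\medskip\noindent\textbf{Methods with few expensive rounds.~}
FedMLS is based on the projection-efficient method of \citet{thekumparampil2020}, which builds on gradient sliding \citep{lan2016}. Our iteration for bipartite graphs is a variant of the entropic primal-dual method of \citet{chambolle2016}. Matching algorithms with $\tilde\cO(1/\epsilon)$ passes are known in the streaming model, through area convexity \citep{assadi2022} and through multiplicative weights with odd-set duals \citep{ahn2018,assadi2024}. These are the closest precedents for our two iterations. A small number of rounds is not enough by itself: we use $\cO(\epsilon^{-1}\log\Delta)$ rounds, for which the Parnas--Ron simulation gives only $\Delta^{\cO(\epsilon^{-1}\log\Delta)}$ probes.

\medskip\noindent\textbf{Recursive simulation.~}
We simulate each round at the price of an absolute constant factor. Examining many neighbors in early rounds and few in late rounds is an idea used by \citet{kapralov2020} for constant-factor matching and by \citet{ghaffari2022} for independent sets. We combine it with the Gumbel-max identity and with multilevel Monte Carlo \citep{giles2008}, whose recursive use appears in multilevel Picard methods \citep{hutzenthaler2020}.

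\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Reference & Graphs & Task & Probes\\
\midrule
\citet{nguyen2008} & general & size & $2^{\Delta^{\cO(1/\epsilon)}}$\\
\citet{yoshida2009} & general & size & $\Delta^{\cO(1/\epsilon^2)}(1/\epsilon)^{\cO(1/\epsilon)}$\\
\citet{levi2017} & general & LCA & $(\Delta/\epsilon)^{\cO(1/\epsilon^2)}\,\mathrm{polylog}\,n$\\
MatchMLS (Theorem~\ref{thm:bip}) & bipartite & both & $\Delta^{\cO(1/\epsilon)}$\\
MatchMLS (Theorem~\ref{thm:gen}) & general & both & $2^{\poly(1/\epsilon)}\Delta^{\cO(1/\epsilon)}$\\
\midrule
\citet{behnezhad2023} & (lower bound) & both & $\Delta^{\Omega(1/\epsilon)}$\\
\bottomrule
\end{tabular}
\caption{Probe complexity of near-maximum matching.}
\label{tab:compare}
\end{table}

\section{The MatchMLS Algorithm}\label{sec:main}

Let $G=(V,E)$ be a simple graph with degrees at most $\Delta\ge2$. We ignore isolated vertices and assume $0<\epsilon\le1/20$. Only probes are counted, and the tape supplies any independent random variables that we need. A \emph{visit} reads one whole adjacency list, using at most $\Delta+1$ probes. All hidden constants are absolute.

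For $x\in\mathbb R^E$, the \emph{load} of $v$ is $\ell_v(x)=\sum_{e\ni v}x_e$. A fractional matching is a vector $x\ge0$ with all loads at most $1$. Let $m$ be the indicator vector of a maximum matching. Its $2\nu$ endpoints meet every edge, so
\begin{equation}\label{eq:cover}
|E|\le2\Delta\nu,\qquad \|x\|_1\le2\nu\max_v\ell_v(x)\quad\text{for all }x\ge0.
\end{equation}
We write $\KL(a\|b)=\sum_i\big(a_i\log(a_i/b_i)-a_i+b_i\big)$. Taylor's theorem gives
\begin{equation}\label{eq:kl}
\KL(a\|b)\ge\sum_i\frac{(a_i-b_i)^2}{2\max(a_i,b_i)}.
\end{equation}

\subsection{Multiplicative Steps with Bounded Loads}

Both versions of the algorithm use the same step. Fix $\eta=1/16$ and start from $x^0_e=\hat x^0_e=1/\Delta$. Given \emph{rewards} $w^k\in[-3,3]^E$, step $k\ge1$ is
\begin{equation}\label{eq:step}
\left\vert~~
\begin{aligned}
x^k_e&=\hat x^{k-1}_e\exp(\eta w^k_e),\\
c^k_v&=\max\{1,\ \ell_v(x^k)/4\},\\
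\hat x^k_e&=x^k_e/(c^k_uc^k_v)\qquad\text{for }e=uv.
\end{aligned}\right.
\end{equation}
The last two lines keep the loads bounded, which allows a step size independent of $\Delta$ and $\epsilon$. Put $p^k_e=\log x^k_e$ and $\Phi_k=\KL(m\|\hat x^k)$.

\begin{lemma}\label{lem:step}
For any rewards, $\Phi_0\le(1+\log\Delta)\nu$. For every $k\ge1$ we have $\ell_v(x^k)\le4\exp(3\eta)\le5$, $|p^k_e-p^{k-1}_e|\le1$, and
\begin{equation}\label{eq:onestep}
\eta\ip{w^k}{m-x^k}\le\Phi_{k-1}-\Phi_k-\KL(x^k\|\hat x^{k-1})-\tfrac12\|x^k-\hat x^k\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Phi_0=\nu\log\Delta-\nu+|E|/\Delta$, so \eqref{eq:cover} gives the first claim. The loads of every $\hat x^k$ are at most $4$, hence those of every $x^k$ are at most $4\exp(3\eta)$. It follows that $\log c^k_v\le3\eta$ and $|p^k_e-p^{k-1}_e|\le9\eta\le1$.

Expanding the definition of $\KL$ gives
\begin{align*}
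\eta\ip{w^k}{m-x^k}&=\Phi_{k-1}-\KL(m\|x^k)-\KL(x^k\|\hat x^{k-1}),\\
\Phi_k-\KL(m\|x^k)&=\sum_v\ell_v(m)\log c^k_v-\|x^k-\hat x^k\|_1 .
\end{align*}
Moreover, $\|x^k-\hat x^k\|_1=\frac12\sum_v\ell_v(x^k-\hat x^k)\ge2\sum_v(c^k_v-1)\ge2\sum_v\log c^k_v$. As $\ell_v(m)\le1$, the second line is at most $-\frac12\|x^k-\hat x^k\|_1$.
\end{proof}

\subsection{Few Rounds through Moreau Envelopes}

Regard vertex $v$ as a client with the non-smooth loss $(\ell_v(x)-1)_+$. The Moreau envelope of $a\mapsto a_+$ with parameter $1/\eta$ has derivative $\mathrm{proj}_{[0,1]}(\eta a)$. Each client evaluates this derivative at its excess load, shifted by its previous multiplier. The edges then use extrapolated multipliers. With $y^{-1}=y^0=0$, we run \eqref{eq:step} with
\begin{equation}\label{eq:moreau}
\left\vert~~
\begin{aligned}
w^k_e&=1-\textstyle\sum_{v\in e}\big(2y^{k-1}_v-y^{k-2}_v\big),\\
y^k_v&=\mathrm{proj}_{[0,1]}\big(y^{k-1}_v+\eta(\ell_v(x^k)-1)\big).
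\end{aligned}\right.
\end{equation}
These rewards lie in $[-3,3]$. After $K$ steps, put
\begin{equation}\label{eq:xstar}
\bar x=\frac1K\sum_{k=1}^Kx^k,\qquad x^\star_{uv}=\frac{\bar x_{uv}}{\max\{1,\ell_u(\bar x),\ell_v(\bar x)\}} .
\end{equation}

\begin{theorem}\label{thm:rounds}
For $K=\lceil16(13+\log\Delta)/\epsilon\rceil$, the vector $x^\star$ is a fractional matching with $\|x^\star\|_1\ge(1-\epsilon)\nu$.
\end{theorem}

\begin{proof}
Let $d^k=y^k-y^{k-1}$, so that $d^0=0$ and $\|d^k\|_\infty\le1$. Since $y^k\ge0$ and $\ell(m)\le\mathbf1$,
\[
\nu-\|x^k\|_1+\ip{y^k}{\ell(x^k)-\mathbf1}\le\ip{w^k}{m-x^k}+\ip{d^k-d^{k-1}}{\ell(x^k-m)} .
\]
For every $y\in[0,1]^V$, the projection in \eqref{eq:moreau} satisfies
\[
\eta\ip{y-y^k}{\ell(x^k)-\mathbf1}\le\tfrac12\big(\|y-y^{k-1}\|^2-\|y-y^k\|^2-\|d^k\|^2\big).
\]
Combine these two inequalities with \eqref{eq:onestep}, sum over $k$, and sum by parts:
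\begin{equation}\label{eq:sum}
\begin{aligned}
\eta K\big(\nu-\|\bar x\|_1+\ip{y}{\ell(\bar x)-\mathbf1}\big)
\le{}&\Phi_0+\tfrac12\|y\|^2+\eta\ip{d^K}{\ell(x^K-m)}-\eta\sum_{k=1}^{K-1}\ip{d^k}{\ell(x^{k+1}-x^k)}\\
&-\sum_{k=1}^K\Big(\KL(x^k\|\hat x^{k-1})+\tfrac12\|x^k-\hat x^k\|_1+\tfrac12\|d^k\|^2\Big).
\end{aligned}
\end{equation}
The last sum absorbs the one before it. To see this, split $x^{k+1}-x^k$ at $\hat x^k$. First,
$\eta|\ip{d^k}{\ell(\hat x^k-x^k)}|\le2\eta\|x^k-\hat x^k\|_1$.
Second, the vector $a=\max(x^{k+1},\hat x^k)\le\exp(3\eta)\hat x^k$ has loads at most $5$. Young's inequality and \eqref{eq:kl} therefore give
\[
\eta|\ip{d^k}{\ell(x^{k+1}-\hat x^k)}|\le\KL(x^{k+1}\|\hat x^k)+\frac{\eta^2}2\sum_{uv\in E}a_{uv}(d^k_u+d^k_v)^2\le\KL(x^{k+1}\|\hat x^k)+5\eta^2\|d^k\|^2 .
\]
Both $2\eta$ and $5\eta^2$ are below $1/2$, as required.

Now let $y$ be the indicator of $\{v:\ell_v(\bar x)>1\}$. By \eqref{eq:cover}, $\|x^k\|_1\le10\nu$ for all $k$. Hence $\|y\|^2\le2\|\bar x\|_1\le20\nu$ and $\ip{d^K}{\ell(x^K-m)}\le22\nu$. The right side of \eqref{eq:sum} is thus at most $(13+\log\Delta)\nu$, so
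\[
\|\bar x\|_1-\sum_v(\ell_v(\bar x)-1)_+\ge(1-\epsilon)\nu .
\]
The scaling in \eqref{eq:xstar} makes all loads at most $1$ and removes mass at most $\sum_v(\ell_v(\bar x)-1)_+$.
\end{proof}

\subsection{Simulating a Round for a Constant Factor}

The LCA never computes the iterates exactly. It estimates single coordinates on demand. Say that a quantity \emph{has cost $N$} if there is a randomized procedure that, for every $\delta\in(0,1]$, makes at most $N\delta^{-4}$ visits and returns the quantity to within $\delta$ with probability at least $15/16$. We use two elementary facts.
\begin{itemize}
\item The median of $r$ independent runs fails with probability at most $2^r16^{-r/2}=2^{-r}$.
\item A known $\cO(1)$-Lipschitz function of $\cO(1)$ quantities of cost $N$ has cost $\cO(N)$.
\end{itemize}
The only operation not covered by the second fact is the computation of a load, which has up to $\Delta$ inputs.

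Fix a reward sequence, a vertex $v$ with incident edges $E_v$, and a step $k$. Assume that, for some $N\ge1$,
\begin{equation}\label{eq:hyp}
p^j_e\ \text{ has cost }\ 16^{j-k}N\qquad\text{for all edges }e\text{ and all }0\le j\le k .
\end{equation}
Give the edges independent standard Gumbel variables $\Gamma_e$, and define \emph{scores} $\sigma^j_e=p^j_e+\Gamma_e$. Then $\exp(-\sigma^j_e)$ is exponential with rate $x^j_e$. Consequently
\begin{equation}\label{eq:gumbel}
X:=\max_{e\in E_v}\sigma^k_e\quad\text{satisfies}\quad\bbE X=\log\ell_v(x^k)+\gamma,\qquad\mathrm{Var}\,X=\pi^2/6,
\end{equation}
where $\gamma$ is Euler's constant. Scores move slowly, so old and cheap scores can rule out most edges.

For an edge set $F$ and $0\le i\le k$, let $n_i(F)$ count the edges $e\in F$ with $\sigma^{k-i}_e\ge\max_{f\in F}\sigma^{k-i}_f-2i-2$. For an integer $r\ge1$, put $q_i=\lceil(r+i+1)\exp(2i+2)\rceil$.

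\begin{lemma}[Tournament]\label{lem:tour}
\emph{(a)} For every fixed $F$, with probability at least $1-2^{-r}$ we have $n_i(F)\le q_i$ for all $i$.

\emph{(b)} Under \eqref{eq:hyp}, there is a procedure that takes $\Gamma$ and $\delta\in(0,1]$, makes $\cO(r^2N\delta^{-4})$ visits, and returns a number and an edge of $E_v$. Suppose $\Gamma$ satisfies $n_i(E_v)\le q_i+1$ for all $i$. Then, with probability at least $1-2^{-r}$, the number is within $\delta$ of $X$ and the edge has $\sigma^k_e\ge X-2\delta$.
\end{lemma}

\begin{proof}
(a) Fix $i$ and let $t=2i+2$. View the variables $\exp(-\sigma^{k-i}_e)$, $e\in F$, as first arrivals of independent Poisson processes. Let $\tau_1<\tau_2<\cdots$ be the arrivals of their superposition. If $n_i(F)>q$, then $\tau_{q+1}\le\exp(t)\tau_1$. Given $\tau_{q+1}$, the earlier arrivals form $q$ independent uniform points, so this has probability $(1-\exp(-t))^q$. For $q=q_i$ that is at most $\exp(-r-i-1)$. Sum over $i$.

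(b) Visit $v$. The scores $\sigma^0_e$ are known, and we keep the best $q_k+1$ edges. For $i=k-1,\dots,0$, estimate $\sigma^{k-i}_e$ to within $1$ for each surviving edge, and keep the best $q_i+1$. Finally, estimate $\sigma^k_e$ to within $\delta$ for the survivors, and return the largest estimate with its edge.

At stage $i$, use medians of $\cO(r+i)$ runs, so that all estimates of the stage are correct except with probability $2^{-r-i-2}$. In the final stage, $\cO(r)$ runs per edge give failure probability at most $2^{-r-1}$. Since $\exp(2)<16$, the number of visits is at most
\[
1+\sum_{i\ge0}\cO\big((r+i)^2\exp(2i)\big)16^{-i}N+\cO(r^2N\delta^{-4})=\cO(r^2N\delta^{-4}).
\]
Suppose all estimates are correct, and let $e^\star$ attain $X$. By Lemma~\ref{lem:step}, its score at step $k-i$ is within $2i$ of the maximum at that step. Any edge whose estimate is at least that of $e^\star$ is therefore counted by $n_i(E_v)$. So $e^\star$ survives every stage, which proves the claim.
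\end{proof}

Averaging $\delta^{-2}$ tournaments would raise the power of $1/\delta$ in every round. A multilevel average keeps this power fixed.

\begin{lemma}\label{lem:load}
Under \eqref{eq:hyp}, $\log\ell_v(x^k)$ has cost $\cO(N)$.
\end{lemma}

\begin{proof}
Let $I=\lceil\log_2(32/\delta)\rceil$. For $0\le h\le I$, let $X_h$ be the number returned by the tournament with accuracy $2^{-h}$ and $r=r_h:=4(I-h)+8$. Put $X_{-1}=\gamma$. For each $h$, average $8^{I-h}$ independent copies of $X_h-X_{h-1}$, where the two terms of a copy share the same $\Gamma$. Return the sum of these $I+1$ independent averages.

For the analysis, replace $X_h$ by $X$ whenever $|X_h-X|>2^{-h}$. Tournament $h$ is run at most $2\cdot8^{I-h}$ times. By Lemma~\ref{lem:tour}, some replacement occurs with probability at most $\sum_h4\cdot8^{I-h}2^{-r_h}\le1/32$.

After the replacements, the expectations telescope. By \eqref{eq:gumbel}, the bias is at most $2^{-I}$, and each difference at level $h\ge0$ has variance at most $9\cdot4^{-h}$. The mean squared error is thus at most
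\[
4^{-I}+\sum_{h=0}^I9\cdot4^{-h}8^{h-I}\le19\cdot4^{-I}\le\delta^2/32 .
\]
By Markov's inequality, the total failure probability is at most $1/16$. The number of visits is $\sum_h\cO(8^{I-h}r_h^2\,16^hN)=\cO(16^IN)=\cO(N\delta^{-4})$.
\end{proof}

\begin{corollary}\label{cor:sim}
There is an absolute constant $A\ge16$ such that, for the iteration \eqref{eq:step}, \eqref{eq:moreau}, the quantities $p^k_e$ and $y^{k-1}_v$ have cost $A^k$ for all $k\ge0$.
\end{corollary}

\begin{proof}
The initial values are known. If the claim holds up to $k$, then \eqref{eq:hyp} holds with $N=A^k$. So $\log\ell_v(x^k)$ has cost $\cO(A^k)$. Loads are at most $5$, hence $y^k_v$ is an $\cO(1)$-Lipschitz function of this logarithm and of $y^{k-1}_v$. Also,
\begin{equation}\label{eq:prec}
p^{k+1}_e=p^k_e+\eta w^{k+1}_e-\sum_{v\in e}\big(\log\ell_v(x^k)-\log4\big)_+ .
\end{equation}
Thus $y^k_v$ and $p^{k+1}_e$ have cost $CA^k$, where $C$ does not depend on $A$. Take $A=\max\{16,C\}$.
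\end{proof}

\subsection{Bipartite Graphs}

It remains to round $x^\star$. We sample a multigraph of degree $\poly(1/\epsilon)$ and halve it along paths and cycles, following \citet{gabow1976} and \citet{fischer2017}. Algorithm~\ref{alg:bip} defines the matching as a function of the tape. A query evaluates only the part of this definition that it needs.

\begin{algorithm}[h]
\caption{MatchMLS on bipartite graphs}\label{alg:bip}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $b=\lceil3\log_2(1/\epsilon)\rceil$, $D=2^b$, $\rho=\epsilon/b$, $q=\lceil\rho^{-2}\rceil$.
\STATE Each edge, on its own part of the tape, estimates $x^\star_e$ to within $\epsilon/\Delta$ with failure probability at most $\epsilon/(2\Delta)$. Subtract $\epsilon/\Delta$ and project onto $[0,1]$ to obtain $\tilde x_e$.
\STATE Include each of $D$ copies of each edge $e$ independently with probability $(1-\epsilon)\tilde x_e$.
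\STATE Delete all copies at vertices of degree greater than $D$. Call the result $M_0$.
\STATE Each vertex places its copies in slots $1,\dots,D$ in a fixed order. Its \emph{level-$i$ blocks} are the $D/2^i$ consecutive groups of $2^i$ slots.
\FOR{$i=1$ \textbf{to} $b$}
\STATE View $M_{i-1}$ as a multigraph on the level-$i$ blocks. Delete each copy independently with probability $\rho$, and then delete all components with more than $2q$ copies.
\STATE Form $M_i$ by keeping the larger alternating class of each component, breaking ties by a fixed order.
\ENDFOR
\STATE \textbf{return} $M_b$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bip}
On bipartite graphs, there is an LCA that makes $\Delta^{\cO(1/\epsilon)}$ probes per query in the worst case and computes a matching of expected size at least $(1-\epsilon)\nu$.
\end{theorem}

\begin{proof}
\emph{Validity.} We claim that each level-$i$ block contains at most one copy of $M_i$. This holds for $i=0$. If it holds for $i-1$, the multigraph in line~7 is bipartite with degrees at most $2$. Its components are paths and even cycles, so line~8 is well defined and gives the claim for $i$. In particular, $M_b$ is a matching.

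\emph{Size.} Fix an edge $e$. With probability at least $1-\epsilon$, the estimates succeed on all edges $f$ at its endpoints, so that $x^\star_f-2\epsilon/\Delta\le\tilde x_f\le x^\star_f$. Condition on such estimates, and fix a copy of $e$. The number of other copies at either endpoint has mean at most $(1-\epsilon)D$ and variance at most $D$. By Chebyshev's inequality, it reaches $D$ with probability at most $1/(\epsilon^2D)\le\epsilon$. Theorem~\ref{thm:rounds} and \eqref{eq:cover} now give
\[
\bbE|M_0|\ge D(1-\epsilon)^2(1-2\epsilon)\sum_e(x^\star_e-2\epsilon/\Delta)\ge(1-9\epsilon)D\nu .
\]
A copy lies in an oversized component only if the next $q$ copies on one side all survive the random deletion. This has probability at most $2(1-\rho)^q\le2\rho$. Hence $\bbE|M_i|\ge\frac12(1-3\rho)\bbE|M_{i-1}|$, and $\bbE|M_b|\ge(1-12\epsilon)\nu$.

\emph{Probes.} The value $x^\star_{uv}$ is an $\cO(1)$-Lipschitz function, in the maximum norm, of the $3K$ quantities $p^k_{uv}$, $\log\ell_u(x^k)$ and $\log\ell_v(x^k)$. By Lemma~\ref{lem:load} and Corollary~\ref{cor:sim}, each $\tilde x_e$ needs $\poly(\Delta/\epsilon)A^K$ visits. The slots of a vertex depend on $\cO(\Delta^2)$ such values. Finding the copy of $M_i$ in a block takes $\cO(q)$ queries at lower levels. The total number of probes is
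\[
\cO(q)^b\,\poly(\Delta/\epsilon)\,A^K=2^{\cO(\log^2(1/\epsilon))}\Delta^{\cO(1/\epsilon)}=\Delta^{\cO(1/\epsilon)} .
\]
Replace $\epsilon$ by $\epsilon/12$ to finish.
\end{proof}

\section{General Graphs with Multiple Local Steps}\label{sec:general}

In general graphs, the rewards must also account for odd sets of up to $1/\epsilon$ vertices. Updating their multipliers costs a factor exponential in $1/\epsilon$, and doing so at every step would bring back the exponent $1/\epsilon^2$. We therefore separate two time scales, as FedMLS does. The multipliers are updated $T$ times, where $T$ does not depend on $\Delta$. Between updates we run $J$ cheap steps \eqref{eq:step}. These steps are warm-started, so their errors telescope over the whole run.

\subsection{Sampling a Matching from an Iterate}

The multiplier updates see the iterates only through random matchings. Fix a step $k$ and draw one family $(\Gamma_e)_{e\in E}$. Every vertex runs the tournament with $\delta=1$ and $r=17$, and proposes the returned edge. Let $\mathrm{Sample}(k)$ be the set of edges proposed by both endpoints. It is always a matching.

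\begin{lemma}\label{lem:sample}
Under \eqref{eq:hyp}, the partner of a vertex in $\mathrm{Sample}(k)$ can be found with $\cO(N)$ visits. Every edge $e$ belongs to $\mathrm{Sample}(k)$ with probability at least $x^k_e/\kappa$, where $\kappa=48\exp(10)$.
\end{lemma}

\begin{proof}
A query runs two tournaments. Now let $e=uv$. As $x^k_e\le5$, the event $\sigma^k_e>2$ has probability $1-\exp(-x^k_e\exp(-2))\ge x^k_e/12$.

Consider a second event: all other edges at $u$ and $v$ have $\sigma^k_f\le0$, and the bounds of Lemma~\ref{lem:tour}(a) hold for $E_u\setminus\{e\}$ and $E_v\setminus\{e\}$. It is independent of the first, and has probability at least $\exp(-10)-2^{-16}\ge\exp(-10)/2$.

Adding $e$ to a set raises each $n_i$ by at most one. So, on both events, Lemma~\ref{lem:tour}(b) applies at $u$ and at $v$. Both vertices then propose $e$ with probability at least $1/2$.
\end{proof}

\subsection{The Two-Level Iteration}

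We build graphs $H_0\subseteq H_1\subseteq\dots\subseteq H_T$ by adding one sampled matching per phase. Let $s=\lceil1/\epsilon\rceil$. In phase $t$, the family $\cC_t$ of \emph{covers} consists of
\begin{itemize}
\item a \emph{star} for each non-isolated vertex $v$ of $H_{t-1}$, which has price $1$ and covers the edges of $G$ at $v$;
\item each set $B$ with $2\le|B|\le s$ and $H_{t-1}[B]$ connected, which has price $\lfloor|B|/2\rfloor$ and covers the edges of $G$ inside $B$.
\end{itemize}
These families grow with $t$. Write $\pi_c$ for the price of $c$, and note that $c$ covers at most $\pi_c$ edges of any matching. For multipliers $z\in[0,1]^{\cC_t}$, put
\[
W_e(z)=\Big(1-\sum_{c\text{ covers }e}z_c\Big)_+ .
\]
Algorithm~\ref{alg:gen} updates $z$ by unnormalized exponentiated gradient \citep{kivinen1997}. The constant $C$ in it is chosen in the proof of Lemma~\ref{lem:sparse}.

\begin{algorithm}[h]
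\caption{MatchMLS on general graphs: construction of a sparse subgraph}\label{alg:gen}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $T=\lceil C\epsilon^{-4}\log(1/\epsilon)\rceil$, $J=\lceil16(1+\log\Delta)/(\epsilon T)\rceil$, $\beta=\epsilon/(\kappa^2s)$, $\zeta=(T+1)^{-2s-2}$.
\STATE Set $H_0=\emptyset$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Set $z^t_c=\zeta$ for every cover $c$ that is new in $\cC_t$.
\STATE Run steps $k=(t-1)J+1,\dots,tJ$ of \eqref{eq:step} with $w^k=W(z^t)$.
\STATE Choose $k_t$ uniformly among these steps. Set $S_t=\mathrm{Sample}(k_t)$ and $H_t=H_{t-1}\cup S_t$.
\STATE $g^t_c=\pi_c-\kappa\,|\{e\in S_t:\ c\text{ covers }e,\ W_e(z^t)>0\}|$ for $c\in\cC_t$.
\STATE $z^{t+1}_c=\min\{1,\ z^t_c\exp(-\beta g^t_c)\}$ for $c\in\cC_t$.
\ENDFOR
\STATE \textbf{return} $H=H_T$
\end{algorithmic}
\end{algorithm}

Each phase has its own part of the tape. It holds $k_t$, the Gumbel variables, and separate randomness for the tournament of each vertex. Once the parts for phases before $t$ are fixed, $z^t$ and the exact iterates $x^k$, $k\le tJ$, are deterministic. Lemmas~\ref{lem:load} and~\ref{lem:sample} are applied under this conditioning. As before, line~5 defines the iterates, which are only estimated.

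\begin{lemma}\label{lem:access}
The neighbors of a vertex in $H$ can be listed with $T^{\cO(sT)}\Delta^{\cO(1/\epsilon)}$ probes.
\end{lemma}

\begin{proof}
We construct numbers $Q_t\ge1$ with two properties.
\begin{enumerate}
\item[(i)] A coordinate of $z^t$ or $W(z^t)$, or the partner of a vertex in any $S_{t'}$ with $t'<t$, can be computed exactly with $Q_t$ visits.
\item[(ii)] Condition \eqref{eq:hyp} holds at $k=(t-1)J$ with $N=Q_t$.
\end{enumerate}
We may take $Q_1=1$. Given $Q_t$, Lemma~\ref{lem:load} and \eqref{eq:prec} show by induction on $j\le J$ that \eqref{eq:hyp} holds at $k=(t-1)J+j$ with $N=A^jQ_t$, for an absolute constant $A\ge16$. By Lemma~\ref{lem:sample}, a partner in $S_t$ takes $\cO(A^JQ_t)$ visits.

The degrees of $H$ are at most $T$. A connected set of at most $s$ vertices is traced by a lazy walk of length $2s$ from any of its vertices. So each vertex lies in at most $(T+1)^{2s}$ covers, counting its star. A coordinate of $z^{t+1}$ or $W(z^{t+1})$ therefore needs $T^{\cO(s)}$ queries to $S_1,\dots,S_t$, $z^t$ and $W(z^t)$. Hence we may take $Q_{t+1}=T^{\cO(s)}A^JQ_t$. Finally, $TJ\le T+16(1+\log\Delta)/\epsilon$.
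\end{proof}

\begin{lemma}\label{lem:sparse}
If $C$ is a sufficiently large absolute constant, the maximum matching size $\mu$ of $H$ satisfies $\bbE\mu\ge(1-4\epsilon)\nu$.
\end{lemma}

\begin{proof}
The vector $g^t$ is a subgradient at $z^t$ of the convex function
\[
\cL_t(z)=\sum_{c\in\cC_t}\pi_cz_c+\kappa\sum_{e\in S_t}W_e(z).
\]
We bound $\sum_t\cL_t(z^t)$ from below in terms of $\nu$, and from above in terms of $\mu$.

\smallskip\emph{Step 1: the lower bound.} Let $\bar x^{(t)}$ be the average iterate of phase $t$. Summing \eqref{eq:onestep} over all $TJ$ steps gives
\[
\sum_t\ip{W(z^t)}{m-\bar x^{(t)}}\le\frac{\Phi_0}{\eta J}\le\epsilon T\nu .
\]
Each $c$ covers at most $\pi_c$ edges of the maximum matching, so $\sum_c\pi_cz^t_c+\ip{W(z^t)}{m}\ge\nu$. By Lemma~\ref{lem:sample}, given the earlier phases, $\kappa\sum_{e\in S_t}W_e(z^t)$ has expectation at least $\ip{W(z^t)}{\bar x^{(t)}}$. Hence
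\begin{equation}\label{eq:low}
\bbE\sum_t\cL_t(z^t)\ge(1-\epsilon)T\nu .
\end{equation}

\emph{Step 2: a comparator.} From now on, fix the whole tape. By the Tutte--Berge formula, there is a vertex set $U$ with $\mu=|U|+\sum_P\lfloor|P|/2\rfloor$, where $P$ ranges over the components of $H-U$. The set $U$ and the non-singleton components together have at most $3\mu$ vertices. Call $P$ \emph{large} if $|P|>s$, and \emph{small} otherwise. Define $u^t\in[0,1]^{\cC_t}$ to be
\begin{itemize}
\item $1$ on stars at vertices of $U$;
\item $1/2$ on stars at vertices of large components;
\item $1$ on the non-singleton components of $H_{t-1}[P]$, for each small $P$;
\end{itemize}
and $0$ elsewhere. For large $P$ we have $|P|/2\le(1+1/s)\lfloor|P|/2\rfloor$. Thus $\sum_c\pi_cu^t_c\le(1+\epsilon)\mu$.

An edge $e\in S_t$ can have $W_e(u^t)>0$ in only two ways. It may be the first sampled edge at a vertex of $U$ or of a large component. This happens at most $3\mu$ times in total. Otherwise, it lies in a small component and is sampled for the first time. This happens at most $3\mu s/2$ times. Therefore
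\begin{equation}\label{eq:comp}
\sum_t\cL_t(u^t)\le(1+\epsilon)T\mu+3\kappa s\mu .
\end{equation}

\emph{Step 3: the regret.} We have $|g^t_c|\le\kappa\pi_c\le\kappa s$, so $|\beta g^t_c|\le1$ and $\beta(g^t_c)^2\le\epsilon\pi_c$. Recall that $\exp(-a)\le1-a+a^2$ for $|a|\le1$, and that truncating $z$ at $1$ cannot increase $\KL(u\|z)$ when $u\le1$. It follows that
\begin{equation}\label{eq:eg}
g^t_c(z^t_c-u)\le\frac{\KL(u\|z^t_c)-\KL(u\|z^{t+1}_c)}{\beta}+\epsilon\pi_cz^t_c\qquad\text{for all }u\in[0,1].
\end{equation}
For each cover $c$, the value $u^t_c$ is constant from the creation of $c$ until some phase, and is zero afterwards. This is clear for stars. For a set $B$ that is a component of $H_{t-1}[P]$, it holds because $B$ was also a component at every earlier time at which it was connected.

Sum \eqref{eq:eg} over time with $u=u^t_c$. The $\KL$ terms total at most $\zeta$ if $u^t_c$ is always zero. Otherwise they total at most $\zeta+\log(1/\zeta)+1$, since the switch to zero adds at most $\KL(0\|z^t_c)\le1$.

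At most $3\mu$ covers are of the second kind, because the sets used within a small $P$ form a laminar family of fewer than $|P|$ non-singletons. The graph $H$ has at most $4T\mu$ non-isolated vertices, so $\zeta|\cC_T|\le4T\mu(T+1)^{2s}\zeta\le\mu$. Convexity of $\cL_t$ and \eqref{eq:comp} now give
\[
(1-\epsilon)\sum_t\cL_t(z^t)\le(1+\epsilon)T\mu+\Big(3\kappa s+\frac{4+3\log(1/\zeta)}{\beta}\Big)\mu .
\]
The bracket is $\cO(\epsilon^{-3}\log T)$, which is at most $\epsilon T$ for large enough $C$. With \eqref{eq:low}, we obtain $\bbE\mu\ge\frac{(1-\epsilon)^2}{1+2\epsilon}\nu\ge(1-4\epsilon)\nu$.
\end{proof}

\begin{theorem}\label{thm:gen}
On arbitrary graphs, there is an LCA that makes
\[
2^{\cO(\epsilon^{-5}\log^2(1/\epsilon))}\,\Delta^{\cO(1/\epsilon)}
\]
probes per query in the worst case and computes a matching of expected size at least $(1-\epsilon)\nu$.
\end{theorem}

\begin{proof}
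The degrees of $H$ are at most $T$, so we can afford a standard distributed algorithm on $H$. We use a truncated version of that of \citet{lotker2015}.

Start with the empty matching. For $j=1,\dots,s$, form the intersection graph of the augmenting paths of length $2j-1$. It has at most $T^{\cO(s)}\mu$ nodes and edges. Run $\cO(s\log T)$ rounds of the independent set algorithm of \citet{luby1986}, each of which removes a constant fraction of the edges in expectation. The expected number of undecided paths is then at most $\epsilon\mu/s^2$. Augment along the selected paths, and delete the vertices of the undecided ones.

The deleted set is closed under taking partners, so no new free vertices appear. By \citet{hopcroft1973}, augmenting along disjoint shortest paths creates no shorter augmenting path, and any augmenting path of the same length avoids them. So no augmenting path of length at most $2j-1$ remains. In total, at most $2\epsilon\mu$ vertices are deleted in expectation. Given $H$, the final matching thus has expected size at least $\frac{s}{s+1}(1-2\epsilon)\mu\ge(1-3\epsilon)\mu$.

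This algorithm has radius $\cO(s^3\log T)$, so a query needs $T^{\cO(s^3\log T)}$ neighbor lists of $H$. Apply Lemmas~\ref{lem:access} and~\ref{lem:sparse}, and replace $\epsilon$ by $\epsilon/7$.
\end{proof}

\begin{corollary}\label{cor:final}
Within the probe bounds of Theorems~\ref{thm:bip} and~\ref{thm:gen}, one can
\begin{enumerate}
\item[(a)] locally compute a matching that has size at least $(1-\epsilon)\nu$ with probability $9/10$;
\item[(b)] estimate $\nu$ to within $\epsilon n$ with probability $2/3$.
\end{enumerate}
For both tasks, the optimal exponent of $\Delta$ is $\Theta(1/\epsilon)$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
For (a), run the algorithm with accuracy $\epsilon/10$ and apply Markov's inequality to the nonnegative deficit. For (b), use (a) with accuracy $\epsilon/2$ and query $\cO(\epsilon^{-2})$ random vertices. The matching lower bound on the exponent is that of \citet{behnezhad2023}.
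\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusion}

MatchMLS lowers the probe exponent for near-maximum matching from $\cO(1/\epsilon^2)$ to the optimal $\cO(1/\epsilon)$. Each step is simulated for an absolute constant factor. Two devices with analogues in FedMLS control the remaining cost: smoothing with extrapolation in bipartite graphs, and warm-started local steps in general graphs.

The constants in our exponent are large, and we have not tried to shorten the random tape. On general graphs, Theorem~\ref{thm:gen} improves on \citet{yoshida2009} only when $\Delta$ is large in terms of $\epsilon$, which is the regime of the lower bound. Whether its prefactor can be reduced to $2^{\cO(1/\epsilon)}$, as in the bipartite case, remains open. It would also be interesting to obtain the same exponent for weighted matchings.

\begin{thebibliography}{99}\small

\bibitem[Ahn and Guha(2018)]{ahn2018} K.~J. Ahn and S.~Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. \emph{ACM Trans. Parallel Comput.}, 2018.

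\bibitem[Assadi(2024)]{assadi2024} S.~Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. \emph{SOSA}, 2024.

\bibitem[Assadi et~al.(2022)]{assadi2022} S.~Assadi, A.~Jambulapati, Y.~Jin, A.~Sidford, and K.~Tian. Semi-streaming bipartite matching in fewer passes and optimal space. \emph{SODA}, 2022.

\bibitem[Behnezhad et~al.(2023)]{behnezhad2023} S.~Behnezhad, M.~Roghani, and A.~Rubinstein. Local computation algorithms for maximum matching: New lower bounds. \emph{FOCS}, 2023.

\bibitem[Chambolle and Pock(2016)]{chambolle2016} A.~Chambolle and T.~Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. \emph{Math. Program.}, 2016.

\bibitem[Fischer(2017)]{fischer2017} M.~Fischer. Improved deterministic distributed matching via rounding. \emph{DISC}, 2017.

\bibitem[Gabow(1976)]{gabow1976} H.~N. Gabow. Using Euler partitions to edge color bipartite multigraphs. \emph{Int. J. Comput. Inf. Sci.}, 1976.

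\bibitem[Ghaffari(2022)]{ghaffari2022} M.~Ghaffari. Local computation of maximal independent set. \emph{FOCS}, 2022.

\bibitem[Giles(2008)]{giles2008} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.

\bibitem[Hopcroft and Karp(1973)]{hopcroft1973} J.~E. Hopcroft and R.~M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. \emph{SIAM J. Comput.}, 1973.

\bibitem[Hutzenthaler et~al.(2020)]{hutzenthaler2020} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A}, 2020.

\bibitem[Kapralov et~al.(2020)]{kapralov2020} M.~Kapralov, S.~Mitrovi\'c, A.~Norouzi-Fard, and J.~Tardos. Space efficient approximation to maximum matching size from uniform edge samples. \emph{SODA}, 2020.

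\bibitem[Kivinen and Warmuth(1997)]{kivinen1997} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inf. Comput.}, 1997.

\bibitem[Lan(2016)]{lan2016} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.

\bibitem[Levi et~al.(2017)]{levi2017} R.~Levi, R.~Rubinfeld, and A.~Yodpinyanee. Local computation algorithms for graphs of non-constant degrees. \emph{Algorithmica}, 2017.

\bibitem[Lotker et~al.(2015)]{lotker2015} Z.~Lotker, B.~Patt-Shamir, and S.~Pettie. Improved distributed approximate matching. \emph{J. ACM}, 2015.

\bibitem[Luby(1986)]{luby1986} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM J. Comput.}, 1986.

\bibitem[Nguyen and Onak(2008)]{nguyen2008} H.~N. Nguyen and K.~Onak. Constant-time approximation algorithms via local improvements. \emph{FOCS}, 2008.

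\bibitem[Palenzuela et~al.(2025)]{palenzuela2025} K.~Palenzuela, A.~Dadras, A.~Yurtsever, and T.~L\"ofstedt. Provable reduction in communication rounds for non-smooth convex federated learning. arXiv:2503.21627, 2025.

\bibitem[Parnas and Ron(2007)]{parnas2007} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theor. Comput. Sci.}, 2007.

\bibitem[Rubinfeld et~al.(2011)]{rubinfeld2011} R.~Rubinfeld, G.~Tamir, S.~Vardi, and N.~Xie. Fast local computation algorithms. \emph{ICS}, 2011.

\bibitem[Thekumparampil et~al.(2020)]{thekumparampil2020} K.~K. Thekumparampil, P.~Jain, P.~Netrapalli, and S.~Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020.

\bibitem[Yoshida et~al.(2009)]{yoshida2009} Y.~Yoshida, M.~Yamamoto, and H.~Ito. An improved constant-time approximation algorithm for maximum matchings. \emph{STOC}, 2009.

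\end{thebibliography}
\end{document}
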